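# Optimal Approximation of Robust Higher Order Energies by Graph Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Kohli, Ladický and Torr showed that optimal swap and expansion moves for Robust $P^n$ potentials are st-mincut problems with two auxiliary variables per clique, provided that the weights are the same for all labels and the truncation is small. We strengthen this theorem in two ways. First, for arbitrary weights and truncations, two auxiliary variables suffice whenever the move energy is submodular, and optimal moves are NP-hard to compute otherwise. Second, we determine how close the moves come to the global minimum. For the potentials of the original theorem, with total weight $P$ and smallest truncation $Q$, polynomially many cuts give a solution within a factor $P/Q$ of the linear programming bound. Under the Unique Games Conjecture, no polynomial time algorithm has a better approximation factor. More generally, we find the exact approximation threshold of every potential that charges a label-independent, normalized, monotone submodular cost for its inconsistent variables.

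## 1. Introduction

Higher order potentials let a random field express that a large group of variables, such as the pixels of a segment, should mostly agree. The Robust $P^n$ model of Kohli, Ladický and Torr [11] charges for the weight of the variables that disagree, up to a truncation $Q$. Their main result is that optimal swap and expansion moves for this model can be computed by graph cuts. It assumes that the weights do not depend on the label, and that any two truncation parameters sum to less than the total weight $P$ of the clique. With more than two labels, it gives no bound on the energy of the final solution.

In this paper we find the exact condition under which the moves can be computed, within a larger family of potentials (Theorems 1 and 2). We then prove that expansion moves approximate the global minimum within $P/Q$ (Theorem 3). For the setting $Q=0.1|c|$ used in [11], the factor is 10, whatever the clique size and the number of labels. Where optimal expansions are NP-hard because the truncation is large, a simpler move still carries a guarantee.

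Our main result is that these guarantees are best possible (Theorem 4). To every label-independent potential of the family that vanishes on constant labellings we attach an explicit number $\Lambda$. This number is at once the factor achieved by the moves, the integrality gap of the standard relaxation, and the threshold of Unique Games hardness, when the number of labels is unrestricted.

**Outline of the Paper** Section 2 reviews energy minimization and earlier bounds. Section 3 defines the potentials and the number $\Lambda$. Section 4 deals with computing the moves, and section 5 with the quality of the solutions. All proofs are collected in the appendix.

## 2. Energy Minimization

Let $\mathcal V$ be a set of variables and $\mathcal L$ a set of $K\ge2$ labels. We minimize

$$E(\mathbf x)=\sum_{i\in\mathcal V}\phi_i(x_i)+\sum_{c\in\mathcal C}\psi_c(\mathbf x_c),\tag{1}$$

where all potentials are non-negative. A *Potts* potential is a non-negative multiple of $[x_i\ne x_j]$.

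The standard linear programming relaxation chooses a distribution $\mu_i$ on $\mathcal L$ for each variable, and a distribution $\mu_c$ on $\mathcal L^c$ with marginals $\mu_i$ for each clique. It minimizes $\sum_i\mathbb E_{\mu_i}\phi_i+\sum_c\mathbb E_{\mu_c}\psi_c$. Its value $\mathrm{LP}(E)$ is at most $\min E$. We use it only in the analysis.

### 2.1. Expansion and Swap Moves

An $\alpha$-expansion gives the label $\alpha$ to a set $S$ of variables and leaves the others unchanged. An $\alpha\beta$-swap redistributes the labels $\alpha$ and $\beta$ among the variables that currently hold one of them [1]. In both cases the *move energy* is the new energy, as a function of the set $S$ that receives $\alpha$. We write $\mathbf t$ for the indicator vector of $S$.

### 2.2. Related Work

For Potts potentials, $\alpha$-expansion has approximation factor 2 [1], also relative to the relaxation [13]. This matches the integrality gap [9], and is optimal under the Unique Games Conjecture [8, 16]. The multiplicative bounds for higher order moves in [3, 6, 7, 19] grow with the clique size when there are many labels.

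For the rigid $P^n$ Potts potential, which costs 1 unless the clique is constant, linear programming gives the factor $|c|$ [2]. Mirzakhani and Vondrák [17], proving a conjecture of [4], showed that the Unique Games threshold is $|c|-1$ when $K=|c|$. We know of no earlier matching bounds for general truncations or for concave potentials.

The closest work is that of Russell *et al.* [20]. They rewrite Robust $P^n$ potentials as pairwise metrics using an extra label, and state a bound of 4 for all clique sizes. Their transformation creates negative unary terms, for which the multiplicative bound of [1] does not hold. Example 1 below shows that the factor 4 fails for the energy (1). Keeping track of the negative terms in their argument gives $\max\{4,1+3P/(2Q)\}$ for label-independent parameters. We obtain the exact factor $\max\{2,P/Q\}$ and a lower bound that applies to all polynomial time algorithms.

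### 2.3. Submodular Functions and Graph Cuts

A set function $h$ is *submodular* if $h(S\cup T)+h(S\cap T)\le h(S)+h(T)$. Minimizing over some of the arguments preserves submodularity. We also use the following theorem of Lovász [15]. Among random sets with prescribed marginals $\Pr[i\in S]=z_i$, the expectation of a submodular function is minimized by the threshold set $\{i:z_i>\tau\}$, with $\tau$ uniform in $[0,1]$.

We call $h$ *representable* if $h(S)=\min_{\mathbf m}q(\mathbf t,\mathbf m)$, where $\mathbf m$ is a vector of auxiliary binary variables and $q$ is a quadratic polynomial whose quadratic coefficients are non-positive. The *size* of the representation is the number of terms of $q$. A sum of representable functions is minimized by one st-mincut [12]. Representability is preserved by fixing some arguments, and by complementing all of them.

## 3. Robust Higher Order Potentials

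Given a labelling of a clique $c$, let $D_k=\{i\in c:x_i\ne k\}$ be the set of variables inconsistent with label $k$. The weighted Robust $P^n$ potentials of [11] are

$$\psi_c(\mathbf x_c)=\min_{k\in\mathcal L}\min\{\gamma_k+\theta_k w^k(D_k),\ \gamma_{\max}\},\qquad \theta_k=\frac{\gamma_{\max}-\gamma_k}{Q_k}.\tag{2}$$

Here $0\le\gamma_k\le\gamma_{\max}$, $Q_k>0$, and $w^k(S)=\sum_{i\in S}w^k_i$ with $w^k_i\ge0$ and $w^k(c)=P$. The theorems of [11] assume

* **(W)** $w^k=w$ for all labels $k$;
* **(Q)** $Q_a+Q_b<P$ for all labels $a\ne b$.

**Example 1.** Take one clique $\{1,\dots,n\}$, labels $0,\dots,n$, unit weights, $\gamma_k=0$ and $\gamma_{\max}=Q_k=Q$, where $1\le Q<n/2$. Let $\phi_i(0)=1$, $\phi_i(i)=0$, and $\phi_i(k)=n$ otherwise. The all-zero labelling has energy $n$. An $i$-expansion that moves only variable $i$ saves 1 and pays 1, and one that moves any other variable pays at least $n$. The all-zero labelling is therefore a local minimum, although the labelling $x_i=i$ has energy $Q$. The ratio is $P/Q$.

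### 3.1. Concave Consistency Potentials

A second family considered in [11] is

$$\psi_c(\mathbf x_c)=\min_{k\in\mathcal L}F(|D_k|),\tag{3}$$

with $F$ concave and non-decreasing. We normalize $F(0)=0$. The function $F(|S|)$ is a non-negative combination of the functions $\min\{|S|,j\}=\min_m\,((1-m)|S|+mj)$ for $1\le j\le|c|$, so it is representable.

### 3.2. A General Form of Consistency Potentials

We study the potentials

$$\psi_c(\mathbf x_c)=\min_{k\in\mathcal L}G_k(D_k),\tag{4}$$

where each $G_k$ is a non-negative, non-decreasing submodular function on the subsets of $c$. This family contains (2), (3) and the Potts potentials.

We call (4) *uniform* if all $G_k$ equal one function $G$ with $G(\emptyset)=0$. A variable with $G(\{i\})=0$ then has no effect, so we assume that $G(\{i\})>0$ for all $i\in c$ and that $|c|\ge2$. The cost of giving one label to $B$ and another to $c\setminus B$ is $s(B)=\min\{G(B),G(c\setminus B)\}$. Define

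$$\Lambda(G)=\max_{B_1,\dots,B_r}\ \frac{\sum_{j}s(B_j)}{\min_j G(c\setminus B_j)},\tag{5}$$

where the maximum is over partitions of $c$ into $r\ge2$ non-empty blocks. The numerator is the total cost of separating each block from the rest, one block at a time. The denominator is the cost of separating all blocks at once.

**Proposition 1.** *We always have $\Lambda(G)\ge2$. Moreover:*

*(a) If $G(S)=\theta\min\{w(S),Q\}$, with all $w_i\le Q$ and $w(c)=P$, then $\Lambda(G)=\max\{2,P/Q\}$.*

*(b) If $G(S)=F(|S|)$ and $n=|c|$, then*
$$\Lambda(G)=\max_{1\le j<n}\frac{F(\min\{j,n-j\})+jF(1)}{F(j)}.$$

In (a), reducing a larger weight to $Q$ leaves $G$ unchanged, so $w_i\le Q$ is only a normalization. Potts potentials have $\Lambda=2$, and the rigid $P^n$ Potts potential has $\Lambda=|c|$.

## 4. Transforming Higher Order Move Energies

All our constructions use one lemma. Its submodularity assertion is classical [15]. The two-variable construction is essentially that of [11], with its auxiliary variables coupled as in [10, 20, 21].

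**Lemma 1.** *Let $f$ and $g$ be non-negative submodular functions on the subsets of $A$, with $f$ non-decreasing and $g$ non-increasing, and let $C\in[0,\infty]$. Then $\min\{f,C,g\}$ is submodular. If $f$ and $g$ are representable, so is this minimum, with size the sum of their sizes plus $O(|A|)$. If $f$ and $g$ are affine and $C$ is finite, a representation is*

$$\min\{f,C,g\}=\min_{m_0,m_1}\ (1-m_0)f+C\,m_0(1-m_1)+m_1g.\tag{6}$$

For the potentials (2), the truncation $\gamma_{\max}$ is absorbed into $C$, and (6) applies.

### 4.1. Swap Moves

Let $A\subseteq c$ be the set of variables labelled $\alpha$ or $\beta$. If $S\subseteq A$ receives $\alpha$ and $A\setminus S$ receives $\beta$, the potential becomes

$$\min\Big\{G_\beta((c\setminus A)\cup S),\ \min_{k\ne\alpha,\beta}G_k(D_k),\ G_\alpha(c\setminus S)\Big\}.\tag{7}$$

An empty minimum is $\infty$.

**Theorem 1.** *Every swap move energy of a potential (4) is submodular, and it is representable if the $G_k$ are. For the potentials (2), two auxiliary variables suffice, without (W) or (Q).*

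For the potentials (2), this is a small step from the range moves of [20]. Expansions behave differently.

### 4.2. Expansion Moves

The $\alpha$-expansion energy of a clique is

$$h(S)=\min\Big\{G_\alpha(D_\alpha\setminus S),\ \min_{k\ne\alpha}G_k(D_k\cup S)\Big\}.\tag{8}$$

Let $d$ minimize $G_k(D_k)$ over $k\ne\alpha$, and let $C=\min_{k\ne\alpha,d}G_k(D_k)$.

**Theorem 2.** *For every potential (4), current labelling and label $\alpha$, the following are equivalent:*

*(a) $h$ is submodular;*

*(b) $h(S)\le C$ for all $S$;*

*(c) $h(S)=\min\{G_d(D_d\cup S),\ C,\ G_\alpha(D_\alpha\setminus S)\}$ for all $S$.*

*If they hold, then $h$ is representable whenever the $G_k$ are, with two auxiliary variables for the potentials (2). If they fail for some labelling of a rational-valued potential $\psi_c$, then computing an optimal $\alpha$-expansion is NP-hard for energies made of unary potentials, Potts potentials and copies of $\psi_c$.*

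This contains the expansion theorem of [11]. Indeed, $D_a\cup D_b=c$ for $a\ne b$, so under (W) and (Q) at most one label has $w(D_k)<Q_k$. Hence $C\ge\gamma_{\max}\ge h$.

### 4.3. Anchored Expansion Moves

To avoid the hard case, we minimize an upper bound. For each clique choose an *anchor*, a label $a$ with $\psi_c(\mathbf x_c)=G_a(D_a)$, and put

$$U_{c,\alpha}(S)=\min\{G_a(D_a\cup S),\ G_\alpha(D_\alpha\setminus S)\}.\tag{9}$$

This treats the minimizing label as an extra variable that takes part in the move, as in [10, 20]. For $\alpha=a$ the minimum is its second term. In all cases $U_{c,\alpha}\ge h$, with equality at $S=\emptyset$. An *anchored move* minimizes

$$U_\alpha(S)=\sum_{i\in S}\phi_i(\alpha)+\sum_{i\notin S}\phi_i(x_i)+\sum_cU_{c,\alpha}(S\cap c).$$

By Lemma 1 this is always a submodular minimization. It is one st-mincut if the $G_k$ are representable, with two auxiliary variables per clique for (2).

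One *round* computes the $K$ anchored moves from the current labelling and applies the one of smallest value. The energy never increases.

## 5. Approximation Bounds

### 5.1. The Guarantee

We attach a factor $\Lambda_c$ to two kinds of potentials:

$$\Lambda_c=\begin{cases}\min\{\Lambda(G),\,K-1\}&\text{if $\psi_c$ is uniform},\\[2pt] \max\{P/Q_{\min},\ 1+Q_{\max}/Q_{\min}\}&\text{if $\psi_c$ has the form (2) and satisfies (W)}.\end{cases}\tag{10}$$

Here $Q_{\min}$ and $Q_{\max}$ are the smallest and largest $Q_k$. If both cases apply, either value may be used. Under (Q), the second value is $P/Q_{\min}$.

**Theorem 3.** *Suppose that every clique potential of $E$ is covered by (10), and let $\Lambda=\max_c\Lambda_c$.*

*(a) If $\min_SU_\alpha(S)=E(\mathbf x)$ for all $\alpha$, then $E(\mathbf x)\le\Lambda\cdot\mathrm{LP}(E)$. In particular, this holds at every local minimum of $\alpha$-expansion.*

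*(b) If all $\phi_i$ and $G_k$ are integer-valued and the initial energy is $E_0\ge1$, then the energy is at most $\Lambda\cdot\mathrm{LP}(E)$ after $\lfloor K\ln E_0\rfloor+1$ rounds.*

For uniform potentials and $K=2$, the factor is 1. For the rigid potential with $K=|c|$, graph cuts attain the optimal factor $K-1$ of [17].

### 5.2. Optimality of the Guarantee

**Theorem 4.** *Let $\psi$ be a uniform potential with rational-valued $G$, and let $0<\varepsilon<1$. There is a $K$ for which the following hold for the class of $K$-label energies made of unary potentials, Potts potentials and non-negative multiples of $\psi$.*

*(a) Some energy in the class has $\min E>(\Lambda(G)-\varepsilon)\,\mathrm{LP}(E)$.*

*(b) Under the Unique Games Conjecture, it is NP-hard to approximate $\min E$ within $\Lambda(G)-\varepsilon$.*

Theorem 3 gives the factor $\Lambda(G)$ for the same class and every $K$, so the two bounds match for each individual potential. By Proposition 1, the threshold is $\max\{2,P/Q\}$ for the Robust $P^n$ model and $|c|$ for the rigid model.

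Part (a) is unconditional. A proof of the Unique Games Conjecture has recently been announced [18]. Granting that result, part (b) is unconditional too.

Assumption (W), which Theorems 1 and 2 do without, cannot be dropped from the guarantee.

**Proposition 2.** *For energies with potentials (2) that satisfy (Q) but not necessarily (W), with the label set part of the input, it is NP-hard to decide whether $\min E=0$. Hence no finite approximation factor is possible unless $\mathrm P=\mathrm{NP}$.*

## 6. Discussion and Conclusion

We have characterized the consistency potentials whose move energies are submodular, and shown that for Robust $P^n$ potentials two auxiliary variables then always suffice. For every uniform potential, anchored moves attain the integrality gap of the standard relaxation, which is also the Unique Games threshold. In the Robust $P^n$ model, the worst-case difficulty of inference is governed by the truncated fraction $Q/P$, and not by the size of the clique.

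The lower bound lets the number of labels grow as $\varepsilon$ decreases. We have not determined the best factor for each fixed $K$, or for each individual choice of label-dependent parameters. All the results concern the worst case, and we report no experiments.

## Appendix

### Proposition 1 (values of $\Lambda$)

*Proof.* Every partition into two blocks has ratio 2 in (5).

(a) Let $b=G(c\setminus B_1)$ be the denominator in (5). If $b<\theta Q$, then $s(B_1)\le b$ and $\sum_{j\ge2}s(B_j)\le\theta w(c\setminus B_1)=b$, so the ratio is at most 2. If $b=\theta Q$, the ratio is at most $P/Q$, because the numerator is at most $\theta P$.

When $P>2Q$, we have $w(c\setminus\{i\})>Q$ for all $i$. The partition into singletons then has numerator $\theta P$ and denominator $\theta Q$.

(b) Suppose that a largest block has $n-j$ elements. The denominator is $F(j)$, and this block contributes $F(\min\{j,n-j\})$ to the numerator. The other blocks contribute at most $jF(1)$, with equality when they are singletons. □

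### Lemma 1 and Theorem 1 (swap moves)

*Proof.* By monotonicity,

$$\min\{f(S),g(S)\}=\min_{z,S^+,S^-}\ f(S^+)-zf(A)+g(S^-)-(1-z)g(\emptyset).$$

The minimum is over $z\in\{0,1\}$ and $S^-\subseteq S\subseteq S^+$, with $S^+=A$ if $z=1$ and $S^-=\emptyset$ if $z=0$. Indeed, the best value for $z=0$ is $f(S)$, and the best value for $z=1$ is $g(S)$.

The constraints are $4|A|$ inequalities $p\le p'$ between binary variables. Each is enforced by a submodular term $Mp(1-p')$ with $M$ large. Thus $\min\{f,g\}$ is a partial minimum of a submodular function, and it is representable with the stated size if $f$ and $g$ are. For finite $C$, apply this first to $f$ and the constant $C$, and then to the non-decreasing function $\min\{f,C\}$ and $g$.

In (6), the four values of $(m_0,m_1)$ give $f$, $C$, $g$ and $f+g$. The last is redundant because $f,g\ge0$. All quadratic coefficients are non-positive, by monotonicity and because $C\ge0$. This proves Lemma 1.

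Theorem 1 follows by applying the lemma to (7). □

### Theorem 2 (expansion moves)

*Proof.* (a)⇒(b). For $i\in D_d$ we have
$$h(\{i\})\le\min\{G_d(D_d),G_\alpha(D_\alpha)\}=h(\emptyset).$$
By submodularity, adding an element of $D_d$ to any set cannot increase $h$. Hence $h(S)\le h(S\setminus D_d)$. The variables in $S\setminus D_d$ have label $d$, so they lie in $D_k$ for every $k\ne\alpha,d$. By (8), $h(S\setminus D_d)\le G_k(D_k)$ for each such $k$.

(b)⇒(c). We have $h=\min\{h,C\}$, and every term of (8) with $k\ne\alpha,d$ is at least $C$.

The implication (c)⇒(a) and the claims on representations follow from Lemma 1.

Now suppose that $h$ is not submodular. There are a set $S$ and distinct $i,j\notin S$ with

$$\kappa=h(S\cup\{i,j\})+h(S)-h(S\cup\{i\})-h(S\cup\{j\})>0.$$

Variables already labelled $\alpha$ do not affect $h$, so $x_i,x_j\ne\alpha$. We reduce from maximum independent set. Given a graph, create for each vertex $u$ a variable whose current label is not $\alpha$. For each edge $uv$, create a separate copy of the clique, with the given current labelling.

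If a variable is not labelled $\alpha$, its unary potential can contribute any multiple of its move indicator, up to an additive constant. In each copy we use such terms to fix the moves of the variables other than $i,j$ according to $S$. We also use them to cancel the linear part of what remains, which leaves $\kappa t_it_j$ plus a constant.

A Potts potential of weight $M$ between two variables not labelled $\alpha$ has move energy $M(1-tt')$ or $M(t+t'-2tt')$. With unary terms, either one gives an arbitrarily large penalty for $t\ne t'$. We can therefore force $t_i=t_u$ and $t_j=t_v$ in the copy for $uv$.

Finally, add $-\kappa t_u/2$ for each vertex. Up to a constant, the move energy is now
$$\kappa\sum_{uv}t_ut_v-\frac\kappa2\sum_ut_u,$$
whose minimizers are the maximum independent sets. All weights have polynomial size. □

### Theorem 3 (the guarantee)

*Proof.* As in [1], we sum one move inequality for each label. The moves tested are threshold sets of a fractional solution, as in the analysis of pairwise models in [14].

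**Step 1: two inequalities for one clique.** Fix the current labelling $\mathbf x$ and a clique $c$ with anchor $a$. For another labelling $\mathbf y$ of $c$, let $Y_\alpha=\{i\in c:y_i=\alpha\}$, and put

$$\Delta_\alpha=U_{c,\alpha}(Y_\alpha)-\psi_c(\mathbf x_c),\qquad \sigma_c(\mathbf y)=\psi_c(\mathbf x_c)+\sum_\alpha\Delta_\alpha.$$

Write $D=D_a$ and $H=G_a-G_a(\emptyset)$. The function $H$ is non-negative and submodular, hence subadditive. From (9), monotonicity and submodularity we obtain

$$\begin{aligned}
&\text{(i)}&&\Delta_\alpha\le G_\alpha(c\setminus Y_\alpha)-\psi_c(\mathbf x_c),\\
&\text{(ii)}&&\Delta_\alpha\le H(D\cup Y_\alpha)-H(D)\le H(Y_\alpha)-H(D\cap Y_\alpha),\\
&\text{(iii)}&&\Delta_a=G_a(D\setminus Y_a)-\psi_c(\mathbf x_c)\le0.
\end{aligned}$$

Choose a label $e$ with $\psi_c(\mathbf y)=G_e(c\setminus Y_e)$. Use (i) for $e$, (iii) for $a$ if $a\ne e$, and (ii) for the other labels. This gives

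$$\sigma_c(\mathbf y)\le\psi_c(\mathbf y)+\sum_{\alpha\ne a,e}H(Y_\alpha).\tag{11}$$

Alternatively, use (iii) for $a$ and (ii) for all other labels. The sets $D\cap Y_\alpha$ with $\alpha\ne a$ partition $D\setminus Y_a$, so $H(D\setminus Y_a)\le\sum_{\alpha\ne a}H(D\cap Y_\alpha)$. This gives

$$\sigma_c(\mathbf y)\le G_a(\emptyset)+\sum_{\alpha\ne a}H(Y_\alpha).\tag{12}$$

**Step 2: $\sigma_c(\mathbf y)\le\Lambda_c\psi_c(\mathbf y)$.** First let $\psi_c$ be uniform, so that $H=G$. For $\alpha\ne e$,

$$G(Y_\alpha)\le G(c\setminus Y_e)=\psi_c(\mathbf y)\le G(c\setminus Y_\alpha).$$

Thus $G(Y_\alpha)=s(Y_\alpha)\le\psi_c(\mathbf y)$. Together, (11) and (12) give

$$\sigma_c(\mathbf y)\le\min\{G(c\setminus Y_e),G(Y_e)\}+\sum_{\alpha\ne e}G(Y_\alpha)=\sum_\alpha s(Y_\alpha)\le\Lambda(G)\,\psi_c(\mathbf y).$$

The last inequality is (5) if $\mathbf y$ is not constant, and both of its sides vanish if $\mathbf y$ is constant. For the factor $K-1$, use (11) if $e\ne a$ and (12) if $e=a$. In either case the bound is a sum of $K-1$ terms, each at most $\psi_c(\mathbf y)$.

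Now let $\psi_c$ have the form (2) and satisfy (W). Then $H(S)\le\theta_aw(S)$. If $\psi_c(\mathbf y)=\gamma_{\max}$, then (12) gives

$$\sigma_c(\mathbf y)\le\gamma_a+(\gamma_{\max}-\gamma_a)P/Q_a\le\Lambda_c\gamma_{\max}.$$

Otherwise $\omega=w(c\setminus Y_e)$ is less than $Q_e$, and $\psi_c(\mathbf y)=\gamma_e+\theta_e\omega\ge\gamma_{\max}\omega/Q_e$. Then (11) gives

$$\sigma_c(\mathbf y)\le\psi_c(\mathbf y)+\gamma_{\max}\omega/Q_a\le(1+Q_e/Q_a)\,\psi_c(\mathbf y)\le\Lambda_c\psi_c(\mathbf y).$$

**Step 3: summation.** Let $\mu$ be an optimal solution of the relaxation, and let $S_\alpha=\{i:\mu_i(\alpha)>\tau\}$ with $\tau$ uniform in $[0,1]$. The set $S_\alpha\cap c$ has the same marginals as $Y_\alpha$ for $\mathbf y\sim\mu_c$. Since $U_{c,\alpha}$ is submodular, Lovász's theorem gives
$$\mathbb E\,U_{c,\alpha}(S_\alpha\cap c)\le\mathbb E_{\mu_c}U_{c,\alpha}(Y_\alpha).$$
For the unary terms,
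$$\phi_i(x_i)+\sum_\alpha\mu_i(\alpha)\big(\phi_i(\alpha)-\phi_i(x_i)\big)=\mathbb E_{\mu_i}\phi_i.$$
Using $\min U_\alpha\le\mathbb E\,U_\alpha(S_\alpha)$ and summing over $\alpha$, we obtain

$$E(\mathbf x)+\sum_\alpha\big(\min U_\alpha-E(\mathbf x)\big)\le\sum_i\mathbb E_{\mu_i}\phi_i+\sum_c\mathbb E_{\mu_c}\sigma_c\le\Lambda\cdot\mathrm{LP}(E).\tag{13}$$

This proves (a). A local minimum of $\alpha$-expansion satisfies its hypothesis, because $U_\alpha$ bounds the move energy from above and $U_\alpha(\emptyset)=E(\mathbf x)$.

For (b), the left side of (13) is an integer, so it is at most $J=\lfloor\Lambda\cdot\mathrm{LP}(E)\rfloor$. The labelling $\mathbf x'$ produced by one round has $E(\mathbf x')\le\frac1K\sum_\alpha\min U_\alpha$. Hence

$$E(\mathbf x')-J\le(1-1/K)\,(E(\mathbf x)-J).$$

After more than $K\ln E_0$ rounds, the integer $E-J$ is less than 1, and so $E\le J$. □

### Theorem 4 (optimality)

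*Proof.* The instance is a variant of the simplex instance of [4], with sets in place of lattice points. Counting disagreements within a set of $N+1$ labels goes back to the pairwise example of [9]. The second moment bound (15) is what extends that count to general potentials.

**Step 1: the instance.** Let $B_1,\dots,B_r$ attain (5). Put

$$\bar s=\sum_js(B_j),\qquad b=\min_jG(c\setminus B_j),\qquad \nu=\min_{i\in c}G(\{i\})>0,$$

so that $\Lambda(G)=\bar s/b$. Let $\Psi(\ell_1,\dots,\ell_r)$ be the value of $\psi$ when each block $B_j$ has label $\ell_j$. By (4):

* $\Psi=0$ if all its arguments agree, and $\nu\le\Psi\le b$ otherwise;
* $\Psi=s(B_j)$ if the arguments other than $\ell_j$ share a label different from $\ell_j$.

Take $N\ge2$ and $K=2N-1$. For each $N$-element set $T\subseteq\mathcal L$, create a variable $x_T$ whose list of allowed labels is $T$. Let $R$ be a uniformly random set of $N-1$ labels. Given $R$, let $k_1,\dots,k_r$ be independent and uniform among the $N$ labels outside $R$. Writing $R+k$ for $R\cup\{k\}$, define

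$$E(\mathbf x)=\mathbb E\,\Psi(x_{R+k_1},\dots,x_{R+k_r}).$$

This energy uses lists and repeated variables, and both can be removed. Let $M$ exceed the energy of every labelling that respects the lists. Charge a unary cost $M$ for each forbidden label. Give every position of every clique its own variable, joined to the original by a Potts potential of weight $M$. The minimum is unchanged, and the fractional solution below extends to the copies at no cost.

**Step 2: a fractional solution.** Let $\mu_T$ be uniform on $T$. In the term indexed by $(R,k_1,\dots,k_r)$, use the following distribution. With probability $1-1/N$, all variables receive the same uniformly random label from $R$. With probability $1/N$, each $x_{R+k_j}$ receives $k_j$. The marginals are correct, so

$$\mathrm{LP}(E)\le b/N.\tag{14}$$

**Step 3: two moments.** Fix a labelling with $x_T\in T$ for all $T$. Let $k,k'$ be independent and uniform outside $R$, and put

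$$p(R)=\Pr_k[x_{R+k}=k],\qquad\delta=\Pr_{R,k,k'}[x_{R+k}\ne x_{R+k'}].$$

Then $E(\mathbf x)\ge\nu\delta$. Given the set $R+k$, the label $k$ is uniform in it, so $\mathbb E\,p=1/N$. We claim that

$$\mathbb E\,p^2\le\frac1{N^2}+\frac{2\delta}{N+1}.\tag{15}$$

The left side is the probability that $x_{R+k}=k$ and $x_{R+k'}=k'$. The case $k=k'$ contributes $1/N^2$.

Now condition on $k\ne k'$ and on $W=R\cup\{k,k'\}$. Then $(k,k')$ is a uniform ordered pair of distinct elements of $W$. Define $\pi(\ell)=x_{W\setminus\{\ell\}}$ for $\ell\in W$. Our event is that $\pi(k)=k'$ and $\pi(k')=k$, while the event defining $\delta$ is that $\pi(k)\ne\pi(k')$.

Fix a most frequent value of $\pi$, and let $n_W$ be the number of elements of $W$ at which $\pi$ takes another value. Every pair in our event contains one of these elements, and that element determines its partner. So our event holds for at most $2n_W$ ordered pairs. On the other hand, no value of $\pi$ occurs more than $N+1-n_W$ times, so $\pi(k)\ne\pi(k')$ for at least $(N+1)n_W$ ordered pairs. Comparing the two counts and averaging over $W$ proves (15).

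**Step 4: the energy for a fixed $R$.** Let $E_R$ be the expectation defining $E(\mathbf x)$, conditioned on $R$. Let $\ell^*$ be a most likely value of $x_{R+k}$, and let $1-q$ be its probability. Fix $0<\eta<1/2$, and put
$$s'=(1-\eta)^{r-1}\bar s,\qquad \rho=\nu\eta/\bar s.$$

Suppose that $q\le\eta$. A label outside $R$ has probability at most $1/N\le1/2$, so $\ell^*\in R$. Hence $p(R)\le q$. For each $j$, consider the event that the $j$th argument of $\Psi$ differs from $\ell^*$ and all the others equal $\ell^*$. These $r$ events are disjoint, and each has probability $q(1-q)^{r-1}$. Therefore

$$E_R\ge\bar s\,q(1-q)^{r-1}\ge s'p(R).$$

Suppose instead that $q>\eta$. The first two arguments agree with probability at most $1-q$, so $E_R\ge\nu\eta\ge s'\rho$.

In both cases,

$$E_R\ge s'\min\{p(R),\rho\}\ge s'\big(p(R)-p(R)^2/\rho\big).\tag{16}$$

**Step 5: the gap.** Either $E(\mathbf x)\ge\bar s/N$, or $\delta\le\bar s/(\nu N)$. In the second case, averaging (16) over $R$ and using (15) gives

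$$E(\mathbf x)\ge\frac{(1-\eta)^{r-1}\bar s}{N}\left(1-\frac{1+2\bar s/\nu}{\rho N}\right).$$

This bound also holds in the first case, so it holds for $\min E$. The numbers $r$, $\bar s$, $\nu$ and $\rho$ do not depend on $N$. Choosing $\eta$ small and then $N$ large gives $\min E>(\Lambda(G)-\varepsilon)b/N$. With (14), this proves (a).

**Step 6: hardness.** We use the following theorem of Ene, Vondrák and Wu [5, section 4], which extends [16].

*Fix a finite label set and a finite family of $[0,1]$-valued cost functions that contains $[x\ne x']$. Consider minimizing non-negatively weighted sums of these functions, with a list of allowed labels for each variable. If some instance has an optimum greater than $\lambda\ge1$ times the value of its Basic LP, then, under the Unique Games Conjecture, it is NP-hard to approximate the optimum within $\lambda$.*

Their Basic LP is the relaxation of section 2, with each $\mu_i$ supported on its list. Apply the theorem to the family $\{\psi/G(c),\,[x\ne x']\}$ and the instance above, with $\lambda=\Lambda(G)-\varepsilon$. Lists and repeated variables in the hard instances are removed as in Step 1, without changing the optimum. This proves (b). □

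### Proposition 2 (label-dependent weights)

*Proof.* Take a 3-SAT formula with three distinct variables in each clause, and let the labels be the literals. A variable $v$ has unary cost 0 for the labels $v$ and $\neg v$, and cost 1 for all other labels.

For each clause, place a potential (2) on its three variables, with $P=1$, $Q_k=1/3$, $\gamma_k=0$ and $\gamma_{\max}=1$. These parameters satisfy (Q). If the literal $k$ occurs in the clause, $w^k$ puts weight 1 on the variable of $k$. Otherwise it puts weight 1 on some variable of the clause other than the variable of $k$.

The labellings with zero unary cost are the truth assignments. For such a labelling, the potential of a clause is zero exactly when the clause is satisfied. So $\min E=0$ if and only if the formula is satisfiable. □
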